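# Global tracking of underactuated ships with bounded feedback: a sharp condition on the sway drag

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the sway drag laws under which an underactuated surface vessel can track every reference whose heading does not converge. The drag $D$ is assumed $C^1$, odd, and positive and convex for positive speeds. The controller has no preview and adds bounded corrections to the reference inputs. If the sideways coasting distance $\int_0^1 v\,dv/D(v)$ is finite, a switching controller with memory achieves global asymptotic tracking with arbitrarily small corrections. If this distance is infinite, and each correction bound is smaller than the bound on the corresponding reference input, no controller does so. Purely quadratic drag belongs to the second case. For it, tracking already fails on references that make infinitely many right-angle turns at a yaw rate bounded away from zero. For every admissible drag law, tracking is possible when turns of a fixed size recur with bounded gaps.

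## I. Introduction

A ship without a side thruster has to correct lateral errors indirectly, for instance by changing its speed while it turns. Each such correction leaves some sideslip, which the water must then remove. Tracking therefore depends both on how much the reference turns and on how the hull resists sideways motion. The first dependence has been studied at length. We show that the second has an exact threshold.

Global tracking was obtained under persistent excitation of the reference yaw rate in [3], [4], and more recently in [5]. Straight courses and set points were included in [6], and the law of [7] is stated for references whose surge speed and yaw rate do not both tend to zero. Laghrouche, Harmouche and Chitour [1] proposed a saturated controller under a much weaker turning condition: the reference heading has no finite limit. All these works use linear sway drag, as does the recent reduction of the vessel to a unicycle in [9]. In [8], nonlinear damping is included alongside a linear term. On the negative side, Lizárraga [10] showed that, for a class of underactuated systems, no sufficiently regular feedback stabilizes all feasible trajectories. That result does not address references that keep turning.

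In this paper, we find how far the statement of [1] extends beyond linear drag. The question is natural because cross-flow drag is quadratic [2]. Among odd $C^1$ drag laws that are positive and convex for positive speeds, we prove three results.

- If a ship sliding sideways travels only a finite distance, the statement holds with arbitrarily small corrections (Theorem 1).
- For any of these laws, it holds for references with bounded gaps between turns of a fixed size (Theorem 2).
- If the distance is infinite, it fails for every controller without preview whose corrections are smaller than the inputs allowed to the reference (Theorem 3).

For $D(v)=b|v|^{\alpha-1}v$ with $\alpha\ge1$, the condition is $\alpha<2$. A new controller is needed even for $\alpha=1$, since the one in [1] fails on a reference satisfying its hypothesis (Section VI).

Three ideas are borrowed. Using the reference input to cancel the input of the plant comes from [10]. The sampled relay that does this against arbitrary controllers is the extremal shift of differential games [11]. Running one strategy for each size of oscillation follows the game-theoretic form of Doob's convergence argument [12].

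Section II gives the model and Section III the tracking problem. The controller is constructed in Section IV and the obstruction is proved in Section V. Section VI contains examples, and Section VII concludes.

## II. Vessel Model

### A. Physical model

Let $p\in\mathbb C$ be the position, $\psi\in\mathbb R$ the heading, and $u,v,r$ the surge, sway and yaw velocities. We take the model of [1], with its sway drag $bv$ replaced by $D(v)$:

$$
\begin{aligned}
\dot p&=e^{i\psi}(u+iv), & \dot u&=vr/c-au+\tau_1, & \dot v&=-cur-D(v),\\
\dot\psi&=r, & \dot r&=\kappa uv-dr+\tau_2 .
\end{aligned}\tag{1}
$$

Here $a,c,d>0$ and $\kappa\in\mathbb R$. The following assumption is in force throughout.

**Assumption 1.** $D\in C^1(\mathbb R)$ is odd, and is positive and convex on $(0,\infty)$.

Then $D$ is strictly increasing. The function $k(v)=D(v)/v$, with $k(0)=D'(0)$, is continuous, even, and nondecreasing on $[0,\infty)$. Moreover,

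$$|D(x)-D(y)|\ge D(|x-y|/2).\tag{2}$$

For $x,y$ of equal sign this follows from convexity. For opposite signs, one of $|x|,|y|$ is at least $|x-y|/2$.

When $r=0$ we have $\dot v=-D(v)$, whatever the surge force. A ship with sway velocity $v_0>0$ then slides sideways over the *coasting distance*

$$\Lambda(v_0)=\int_0^{v_0}\frac{v\,dv}{D(v)}\in(0,\infty].$$

Its finiteness does not depend on $v_0$.

### B. Model for control

A *reference* is a solution of (1) on $[0,\infty)$, marked by the subscript $re$. Its inputs are measurable with $|\tau_{i,re}|\le T_i$, and its initial velocities lie in a fixed ball about zero. Since

$$\tfrac12\tfrac{d}{dt}(c^2u^2+v^2)=-ac^2u^2-vD(v)+c^2u\tau_1,$$

bounded inputs give bounded velocities. Let $B$ bound the velocities of all references.

Put $P=p-p_{re}$, $e_\psi=\psi-\psi_{re}$, and define $e_u,e_v,e_r$ likewise. Let $e=(P,e_\psi,e_u,e_v,e_r)$. As in [1], the control variables are the *corrections*

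$$w_1=\tau_1-\tau_{1,re},\qquad w_2=\tau_2-\tau_{2,re}+\kappa(uv-u_{re}v_{re}).$$

Thus $\dot e_\psi=e_r$ and $\dot e_r=-de_r+w_2$. While the two headings agree,

$$
\begin{aligned}
\dot P&=e^{i\psi}(e_u+ie_v),\qquad \dot e_u=re_v/c-ae_u+w_1,\\
\dot e_v&=-cre_u-D(v_{re}+e_v)+D(v_{re}).
\end{aligned}\tag{3}
$$

## III. Problem Formulation

Fix $U_1,U_2>0$. A *controller* assigns measurable corrections with $|w_i|\le U_i$ to each initial state of the ship and each reference. It has no preview: for a given initial state, references that agree on $[0,t]$ receive corrections that agree almost everywhere on $[0,t]$. It may be discontinuous, depend on time, use the current reference inputs, and have unlimited memory.

A controller *tracks* a class of references if, for each reference in the class:

- $e(t)\to0$ from every initial state;
- $\sup_t|e(t)|\to0$ as $e(0)\to0$.

We consider two classes.

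- $\mathcal N$ consists of the references whose heading has no finite limit. This is the class of [1].
- $\mathcal P\subset\mathcal N$ consists of those for which there exist $G,\delta>0$ such that $\max\psi_{re}-\min\psi_{re}\ge\delta$ on every time interval of length $G$.

The class $\mathcal P$ contains every reference with persistently exciting yaw rate, because $r_{re}$ is Lipschitz.

## IV. Controller Design

The controller first makes the headings agree. It then splits the velocity error into a planned part $(A_u,A_v)$ and a residual. The planned part is bounded and has finitely many jumps in each bounded time interval. Between jumps it is Lipschitz and satisfies

$$\dot A_v=-crA_u-D(v_{re}+A_v)+D(v_{re}).\tag{4}$$

We apply

$$w_1=\dot A_u+aA_u-rA_v/c,\qquad w_2=0,\tag{5}$$

where $\dot A_u$ is the derivative between jumps. Set $\bar v=v_{re}+A_v$ and

$$E=E_1+iE_2=c(e_u-A_u)+i(e_v-A_v).$$

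By (3)–(5), between jumps,

$$\dot E=-irE-aE_1-i\,[D(\bar v+E_2)-D(\bar v)].\tag{6}$$

Hence $|E|$ is nonincreasing between jumps. We begin by estimating the drift that the residual can cause.

**Lemma 1.** *Let $E$ satisfy (6) from time $s$, with initial value $E_0$ and summable jumps $J_m$.*

*(i) If $\Lambda(1)<\infty$, there is a continuous increasing concave function $\Phi$, depending only on $a$ and $D$, with $\Phi(0)=0$ and $\Phi(x)\ge4x/a$, such that*

$$\int_s^\infty|E|\,dt\le\Phi(|E_0|)+\sum_m\Phi(|J_m|).$$

*(ii) If the reference is in $\mathcal P$, then $\int_s^\infty|E|\,dt\le C(|E_0|+\sum_m|J_m|)$. The constant depends only on the model, $B$, $G$, $\delta$, and a bound on $|\bar v|+|E|$.*

*Proof.* (i) By (2),

$$\tfrac12\tfrac d{dt}|E|^2\le-aE_1^2-|E_2|\,D(|E_2|/2).$$

One of $|E_1|,|E_2|$ is at least $|E|/2$. Therefore $\frac d{dt}|E|\le-\Delta(|E|)$, where $\Delta(x)=\min\{ax/4,\,D(x/4)/2\}$. Put $\Phi(x)=\int_0^x y\,dy/\Delta(y)$.

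This integral is finite because $\Lambda(1)<\infty$. Its integrand is nonincreasing and at least $4/a$, so $\Phi$ has the stated properties and is subadditive. Between jumps, $\frac d{dt}\Phi(|E|)\le-|E|$. A jump increases $\Phi(|E|)$ by at most $\Phi(|J_m|)$. Integration gives (i).

(ii) Write the bracket in (6) as $\lambda(t)E_2$, with $0\le\lambda\le\bar\lambda$. For given $\lambda$ the equation is linear. It suffices to show that, without jumps, $|E|$ contracts by a uniform factor less than one over each interval of length $G$.

Otherwise there is a sequence of such equations and solutions, shifted to $[0,G]$, with $|E(0)|=1$ and $\int_0^G(aE_1^2+\lambda E_2^2)\to0$. By Cauchy–Schwarz,

$$\int_0^G\Big|\frac d{dt}(e^{i\psi}E)\Big|\le\int_0^G(a|E_1|+\lambda|E_2|)\to0.$$

Also $E_1\to0$ uniformly, since these functions are uniformly Lipschitz. Hence $\cos(\psi(t)-\psi(0)-\arg E(0))\to0$ uniformly on $[0,G]$. By continuity of $\psi$, its oscillation tends to zero, contrary to the definition of $\mathcal P$. ∎

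The two positive results are as follows.

**Theorem 1.** *If $\Lambda(1)<\infty$, then for all $U_1,U_2>0$ there is a controller that tracks $\mathcal N$. Its stability is uniform over the references.*

**Theorem 2.** *For every $D$ satisfying Assumption 1 and all $U_1,U_2>0$, there is a controller that tracks $\mathcal P$. It does not need to know $G$ or $\delta$.*

Both proofs use a maneuver that makes progress in a chosen direction, however the reference turns. Write $\langle z,n\rangle=\operatorname{Re}(z\bar n)$ and set

$$q=\max\{2,2c\},\qquad\theta=(4+8c\,3^q)^{-1},\qquad\chi_\eta(x)=\operatorname{sgn}(x)\,(|x|-\eta)_+^q.$$

**Lemma 2.** *Let $|n|=1$, $0<\eta\le1/2$, $\nu>0$ and $\beta=\psi-\arg n$. Let $\lambda(t)\ge0$ be piecewise continuous. Starting from $g=0$, define*

$$f=-\nu\chi_\eta(\cos\beta),\qquad\dot g=-crf-\lambda g,\qquad z=e^{i\psi}(f+ig).\tag{7}$$

*Then $|f|\le\nu$, $|\dot f|\le qB\nu$, $|g|\le2c\nu$, and*

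$$\langle z,n\rangle\le-\theta\eta|z|.\tag{8}$$

*Proof.* The bounds on $f$ are immediate. Let $\Gamma(\beta)=\int_0^\beta\chi_\eta(\cos x)\,dx$. This function is odd and $2\pi$-periodic, and satisfies $\Gamma(\pi-\beta)=\Gamma(\beta)$ and $\Gamma(\beta)\sin\beta\ge0$. Its maximum is $\Gamma^*=\Gamma(\pi/2)\le1$.

The variable $M=c\nu\Gamma(\beta)-g$ satisfies $\dot M=\lambda(c\nu\Gamma(\beta)-M)$. Hence $|M|\le c\nu\Gamma^*$ at all times. This gives $|g|\le2c\nu$ and

$$-g\sin\beta\le c\nu\,(\Gamma^*-|\Gamma(\beta)|)\,|\sin\beta|.$$

For $\beta\in[0,\pi/2]$,

$$(\Gamma^*-\Gamma(\beta))\sin\beta\le\int_\beta^{\pi/2}\chi_\eta(\cos x)\sin x\,dx=\frac{(\cos\beta-\eta)_+^{q+1}}{q+1}\le\frac{\chi_\eta(\cos\beta)\cos\beta}{2c}.$$

Put $Q=-f\cos\beta\ge0$. By symmetry, $-g\sin\beta\le Q/2$ for every $\beta$. Consequently

$$S:=-\langle z,n\rangle=Q+g\sin\beta\ge\max\{Q/2,\ |g\sin\beta|\}.$$

Since $f=0$ when $|\cos\beta|\le\eta$, we have $|f|\le Q/\eta\le2S/\eta$. If $|\sin\beta|\ge1/2$, then $|g|\le2S$. Otherwise $|\cos\beta|>5/6$, so $Q\ge\nu3^{-q}/2$ and $|g|\le8c\,3^qS$. Adding the bounds on $f$ and $g$ proves (8). ∎

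The size of the heading oscillations is unknown, so we run (7) with all the dead zones $\eta=2^{-j}$ at once.

**Lemma 3.** *Let $\Phi$ be continuous, increasing and concave, with $\Phi(0)=0$. Given a time $s$, a vector $P_0$ and $\varepsilon>0$, one can construct without preview a time $s'\in[s,\infty]$ and a planned part vanishing outside $[s,s')$, such that:*

*(a) equation (4) holds between jumps, and $|A_u|+|\dot A_u|+|A_v|\le\varepsilon$;*

*(b) the jumps $J$ of $cA_u+iA_v$, including those at $s$ and $s'$, satisfy $\sum\Phi(|J|)\le\varepsilon$;*

*(c) the vector $\hat P(t)=P_0+\int_s^te^{i\psi}(A_u+iA_v)$ satisfies $|\hat P|\le|P_0|+\varepsilon$;*

*(d) if the reference is in $\mathcal N$, then $s'<\infty$ and $|\hat P(s')|\le2\varepsilon$.*

*Proof.* If $|P_0|\le\varepsilon$, take $s'=s$. Otherwise, for $j\ge1$, put

$$\eta_j=2^{-j},\qquad L_j=\theta4^{-j}\varepsilon,\qquad\mu_j=\theta^28^{-j}\varepsilon/2.$$

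Choose $\nu_j>0$ so small that

$$(1+qB+2c)\nu_j\le L_j/j,\qquad(2+|P_0|/\mu_j)\,\Phi(4c\nu_j)\le2^{-j}\varepsilon.\tag{9}$$

The controller stores a number $N$ and unit vectors $n_j$. Initially $N=|P_0|$ and $n_j=P_0/|P_0|$. Level $j$ runs (7) with parameters $(n_j,\eta_j,\nu_j)$, producing $f_j,g_j,z_j$.

We set $A_u=\sum f_j$. Between the restarts defined below, $A_v$ is the solution of (4) with initial value $\sum g_j$. All levels use

$$\lambda(t)=\int_0^1D'(v_{re}+xA_v)\,dx\ge0.$$

Then $A_v$ and $\sum g_j$ solve the same linear equation, so they remain equal.

Let $X_j$ be the integral of $z_j$ since level $j$ last started. We maintain the identity

$$\hat P=N\sum_j2^{-j}n_j+\sum_jX_j,\qquad|X_j|\le L_j.\tag{10}$$

Suppose $|X_j|$ reaches $L_j$ while $N>\varepsilon$. Put $Z=2^{-j}Nn_j$. By (8),

$$|Z+X_j|\le|Z|+\langle X_j,n_j\rangle+\frac{L_j^2}{2|Z|}\le|Z|-\mu_j.$$

Let $Y=\sum_{m\ne j}2^{-m}n_m$ and

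$$F(x)=|Z+X_j+(N-x)Y|-2^{-j}x.$$

This function is $1$-Lipschitz, with $F(0)\ge0$ and $F(N)\le-\mu_j$. Its largest zero $N'$ in $[0,N]$ therefore satisfies $N'\le N-\mu_j$. There is a unit vector $n_j'$ with

$$Z+X_j+(N-N')Y=2^{-j}N'n_j'.$$

Replace $(N,n_j)$ by $(N',n'_j)$, and restart level $j$ with $X_j=g_j=0$. This preserves (10) and does not change any other direction $n_m$. Simultaneous restarts are processed in increasing order of $j$. We define $s'$ as the first time at which $N\le\varepsilon$.

By (9), each completed run of level $j$ lasts at least $j$ units of time. Hence only finitely many restarts occur in bounded time. Level $j$ restarts at most $|P_0|/\mu_j$ times, and each of its jumps has size at most $4c\nu_j$. Now (9) and subadditivity give (a) and (b). Identity (10) gives (c), and also the bound in (d) when $s'$ is finite.

Suppose $s'=\infty$. Each level then has a final run of infinite duration. On this run, (8) gives $\theta\eta_j\int|z_j|\le L_j$. Thus $f_j$ is integrable and Lipschitz, so it tends to zero. It follows that

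$$\limsup_{t\to\infty}|\cos(\psi-\arg n_j)|\le\eta_j.$$

Since $\psi$ is continuous, it is bounded and $\limsup\psi-\liminf\psi\le2\arcsin\eta_j$. This holds for every $j$, so $\psi$ converges. This proves (d). ∎

**Proof of Theorems 1 and 2.** If $e(0)=0$, use $w=0$. Otherwise, start with $w_1=0$ and steer $(e_\psi,e_r)$ to zero at a finite time $s_1$.

This is possible because a controllable linear system with no eigenvalue in the open right half-plane is globally null controllable with arbitrarily small bounded inputs [13]. For small $e(0)$, take $s_1=1$ and $w_2$ linear in $e(0)$. Gronwall's inequality then gives $|e|\le C|e(0)|$ on $[0,1]$, uniformly over the references.

For Theorem 1 take $\Phi$ from Lemma 1(i). For Theorem 2 take $\Phi(x)=x$. Put

$$\varepsilon_0=\min\Big\{|e(0)|,\ \frac{U_1}{1+a+B/c}\Big\},\qquad\varepsilon_m=2^{-m}\varepsilon_0.$$

At time $s_m$, $m\ge1$, apply Lemma 3 with $P_0=P(s_m)$ and $\varepsilon=\varepsilon_m$. Set $s_{m+1}=s_m'+1$ and use the control (5) throughout. By (a), $|w_1|\le U_1$. By (d), every $s_m$ is finite.

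By (b), the jumps of $E$ satisfy $\sum\Phi(|J|)\le\varepsilon_0$, so they are summable. Lemma 1 shows that $|E|$ is integrable. It also has a limit, being nonincreasing apart from summable jumps. Hence $E\to0$, and then $e_u,e_v\to0$ by (a).

Let $I_m=\max\{1,1/c\}\int_{s_m}^{s_{m+1}}|E|$. Equations (3) and properties (c), (d) give

$$\sup_{[s_m,s_{m+1}]}|P|\le|P(s_m)|+\varepsilon_m+I_m,\qquad|P(s_{m+1})|\le2\varepsilon_m+I_m.$$

Since $\sum I_m<\infty$, we obtain $P\to0$.

Finally, $\varepsilon_0$, $|P(s_1)|$, $\sup|E|$ and $\sum I_m$ all tend to zero with $e(0)$. This proves stability. In Theorem 1, none of these estimates depends on the reference. ∎

## V. Tracking Without a Finite Coasting Distance

We now show that the hypothesis of Theorem 1 cannot be weakened.

**Theorem 3.** *Suppose that $\Lambda(1)=\infty$, $U_1<T_1$ and $U_2<T_2$. Fix any controller and any $\ell>2\varepsilon>0$. Let the ship start at rest at the origin. There is a reference, starting at rest at distance $\ell$ with the same heading, such that*

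$$\psi_{re}(t)\to+\infty,\qquad\sup_t|p(t)|\le\varepsilon,\qquad\limsup_{t\to\infty}|p_{re}(t)|\ge\ell-\varepsilon.$$

*If in addition $D(v)=O(v^{4/3})$ as $v\downarrow0$, this reference makes infinitely many right-angle turns during which $r_{re}\ge\rho_*$. The constant $\rho_*>0$ does not depend on the controller, $\ell$ or $\varepsilon$.*

**Corollary 1.** *Under Assumption 1, and with $0<U_i<T_i$ for $i=1,2$, a controller that tracks $\mathcal N$ exists if and only if $\Lambda(1)<\infty$.*

The reference will use its surge force to hold the ship almost still. The controller then effectively dictates the surge motion of the reference, and can try to bring the reference to the ship. We choose the reference yaw rate so that this attempt fails.

Let $\gamma=\frac13\min_i(T_i-U_i)$. Both vessels start at rest, so $|e_r|\le U_2/d$. Enlarge $B$, independently of the controller, so that it bounds $|u|+|v|$, $|r|$, $|\dot u|$, $|\dot r|$ and $k(v)$ for both vessels. Choose $\rho_0\in(0,1]$ so small that

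$$d\rho_0\le\gamma,\quad|\kappa|B\,D^{-1}(cB\rho_0)\le\gamma,\quad(1+c)\rho_0^2+B\rho_0\le\gamma,\quad e^{-2B\rho_0/\gamma}\ge\tfrac12.\tag{11}$$

We will always keep $|r_{re}|\le\rho_0$. The sway equation then gives $|v_{re}|\le D^{-1}(cB\rho_0)$, hence $|\kappa u_{re}v_{re}|\le\gamma$. Any yaw acceleration with $|\dot r_{re}|\le\gamma$ can therefore be produced with $|\tau_{2,re}|\le3\gamma\le T_2$.

The next two lemmas concern the reference alone, and we omit its subscript. Its surge force is arbitrary within its bound. We choose its yaw rate without preview, subject to $0\le r\le\rho_0$ and $|\dot r|\le\gamma$. Put

$$K_1=\frac{3B}\gamma+\frac{4\gamma}c,\qquad K_2=2+\frac{2c}\gamma\Big(K_1+\frac B\gamma\Big).$$

Call the vessel *exposed* when $r>0$ and

$$|u|\ge K_1r\quad\text{or}\quad|v|\ge K_2r^3.$$

**Lemma 4.** *If the vessel is exposed with yaw rate $\rho$, then within time $3\rho/\gamma$ it can be brought to a state with $r=0$ and $|v|\ge\rho^3$.*

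*Proof.* Let $h=\rho/\gamma$. We use variation of constants in $\dot v=-cur-k(v)v$. By (11), the damping factor over any interval of length at most $2h$ lies in $[1/2,1]$. First lower $r$ to zero in time $h$.

If initially $|u|<K_1\rho$, then initially $|v|\ge K_2\rho^3$. At the end of the ramp,

$$|v|\ge K_2\rho^3/2-c(K_1\rho+Bh)\rho h=\rho^3.$$

If initially $|u|\ge K_1\rho$, then $u$ keeps its sign and $|u|\ge4\gamma\rho/c$ for time $3h$. If $|v|\ge\rho^3$ after the ramp, stop. Otherwise apply a triangular yaw pulse of height $\rho$ and duration $2h$. Its area is $\rho h$, so at its end

$$|v|\ge\tfrac12c\,(4\gamma\rho/c)\,\rho h-\rho^3=\rho^3.\qquad∎$$

An exposed vessel can thus be sent arbitrarily far sideways. A vessel that is never exposed can be turned through almost half a revolution with almost no progress toward the origin.

**Lemma 5.** *For all $\varepsilon',R>0$ there is $H<\infty$ with the following property. From any state with $r=0$ and $0<|p|\le R$, there is a maneuver of duration at most $H$ after which $r=0$, the heading has increased by at least $\pi/2$, and $|p|$ has decreased by at most $\varepsilon'$.*

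*If $D(v)=O(v^{4/3})$, the maneuver contains a right-angle turn with $r\ge\rho_*$, where $\rho_*>0$ is independent of $\varepsilon'$ and $R$.*

*Proof.* Rotate the axes so that initially $p=i|p|$, and let $y=\operatorname{Im}p$. For a small $\alpha\in(0,\pi/4)$, set $\zeta=\sin^{1+c}\alpha$ and $\rho=\rho_0\zeta$. The nominal maneuver has four steps.

1. Raise $r$ to $\rho$ at rate $\gamma$.
2. Hold $r=\rho$ until $\psi\equiv\alpha\pmod{2\pi}$. Relabel this heading as $\alpha$.
3. Until $\psi=\pi-\alpha$, use
$$r=J\sin^{1+c}\psi,\qquad\dot J=-k(v)J,$$
starting from $J=\rho_0$. The resulting equations are continuous in the state, and any solution may be used.
4. Lower $r$ to zero at rate $\gamma$.

We abandon this maneuver at the first instant of steps 2–3 at which the vessel is exposed. In step 3,

$$\dot r=(1+c)r^2\cot\psi-k(v)r,\tag{12}$$

so $|\dot r|\le\gamma$ by (11).

*A lower bound on the yaw rate.* Since $\Lambda(1)=\infty$, we have $\liminf_{v\downarrow0}k(v)v^{-1/3}=0$. Indeed, otherwise $1/k$ would be integrable at zero. Choose $x\in(0,\rho_0]$ with $k(K_2x^3)\le\zeta x/10$.

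In step 3, before any exposure,

$$\zeta J\le r\le J,\qquad-\frac{d\log J}{d\psi}=\frac{k(v)}r\le\frac{k(K_2r^3)}r.\tag{13}$$

The last expression is at most $1/5$ while $J\in[x/2,x]$. Since $\pi/5<\log2$, the variable $J$ cannot cross this interval. Thus $r\ge r_{\min}:=\zeta x/2$ in steps 2–3, and these steps last at most $3\pi/r_{\min}$.

If $D(v)=O(v^{4/3})$, the last expression in (13) is bounded by a constant $C_0$ for all $r\le1$. Then $J\ge\rho_0e^{-\pi C_0}$. For $\psi\in[\pi/4,3\pi/4]$ this gives

$$r\ge\rho_*:=2^{-(1+c)/2}\rho_0e^{-\pi C_0}.$$

*Case 1: the maneuver is completed.* In steps 2–3 define

$$Y=y+\frac{v\sin\psi}{cr}.$$

When we differentiate using (1), the terms containing $u$ cancel:

$$\dot Y=\frac vc\Big[(1+c)\cos\psi-\Big(\frac{k(v)}r+\frac{\dot r}{r^2}\Big)\sin\psi\Big].$$

By (12), $Y$ is constant in step 3. In step 2 we have $|v|\le K_2\rho^3$, so $\dot Y=O(\rho^2)$ for a time at most $2\pi/\rho$.

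At the start of step 2 and the end of step 3, $r\le\rho$ and hence $|Y-y|\le K_2\rho^2/c$. Steps 1 and 4 each last at most $\rho/\gamma$. The total change in $y$ is therefore $O(\rho)$, with a constant independent of $\alpha$. Fix $\alpha$ so that this change is at most $\varepsilon'$. Then $|p|$ decreases by at most $\varepsilon'$.

*Case 2: the maneuver is abandoned.* Apply Lemma 4. We reach $r=0$ and $|v|\ge r_{\min}^3$ after a total time at most $H_1$, independent of the surge force. Next hold $r=0$ for a time $H_2$. Finally raise $r$ to $\rho_0$, make a right-angle turn at that rate, and lower $r$ to zero. This last part takes a fixed time $H_3$.

While $r=0$, the displacement perpendicular to the heading has size $\int|v|$. It is at least that of the solution of $\dot v=-D(v)$ starting from $r_{\min}^3$, which tends to $\Lambda(r_{\min}^3)=\infty$. Choose $H_2$ so that it exceeds $2R+B(H_1+H_3)$. The net displacement is then at least $2R$, so the final value of $|p|$ is at least $R$. ∎

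It remains to immobilize the ship. From here on, unmarked variables again refer to the ship.

We use a sampled relay. Suppose that $\dot\xi=\tau_{i,re}+\omega$, that $\xi$ starts at zero, and that $|\omega|\le T_i$. On each sampling interval of length $h$, hold $\tau_{i,re}=-T_i$ if $\xi\ge0$ at its start, and $\tau_{i,re}=T_i$ otherwise. On that interval $\xi$ moves monotonically in the chosen direction, by at most $2T_ih$. By induction,

$$|\xi|\le2T_ih.\tag{14}$$

**Lemma 6.** *For all $H,\sigma>0$ there is $\sigma'>0$ with the following property. If $|u|+|v|\le\sigma'$ at some time, then $\tau_{1,re}$ can be chosen to keep $|u|+|v|\le\sigma$ for the next $H$ units of time, whatever the yaw motion.*

*Proof.* Apply the relay to $\xi=\int\tau_1=\int(\tau_{1,re}+w_1)$. By (1),

$$\Big|\frac d{dt}(u-\xi)\Big|+|\dot v|\le C(|u-\xi|+|v|+|\xi|).$$

Gronwall's inequality and (14) give the claim when $\sigma'$ and $h$ are small. ∎

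This alone is insufficient, because any remaining sway velocity could carry the ship an infinite distance. We also need to remove that velocity to arbitrary accuracy.

**Lemma 7.** *For every sufficiently small $s>0$ there is $\sigma>0$ with the following property. Suppose $r_{re}=0$ and $|u|+|v|\le\sigma$. For every $\sigma'>0$, the reference inputs can be chosen so that $|u|+|v|\le\sigma'$ after time $s$, with $|r_{re}|\le Bs\le\rho_0$ throughout.*

*Proof.* We first find nominal ship inputs $\tau_1^*,\tau_2^*$, bounded by $\gamma$, that bring $(u,v)$ exactly to zero at time $s$. Take $\tau_2^*=\gamma$ and fix an initial yaw rate $r_0\in[-B,B]$.

With $\tau_1=0$, there is a solution with $u=v=0$ and $\dot r=-dr+\gamma$. In particular $r\not\equiv0$. Along it, the variations of $(u,v)$ satisfy

$$\dot{\hat u}=r\hat v/c-a\hat u+\hat\tau_1,\qquad\dot{\hat v}=-cr\hat u-D'(0)\hat v.$$

This system is controllable on $[0,s]$, because $\hat u$ can be prescribed freely and $r\not\equiv0$. Choose two continuous inputs whose end states are linearly independent, and apply the implicit function theorem on their span. It provides $\tau_1^*$ for all initial velocities near $(0,0,r_0)$. Compactness of $[-B,B]$ gives one $\sigma$ that works for every $r_0$.

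Take $s$ so small that $Bs\le\rho_0$ and $2|\kappa|B^2s\le\gamma$, and reduce $\sigma$ so that $\sigma\le Bs$. Whatever the reference inputs, we then have $|r_{re}|\le Bs$ and $|\kappa uv|\le\gamma$ during this interval. Consequently

$$\tau_i-\tau_i^*=\tau_{i,re}+\omega_i,\qquad|\omega_i|\le U_i+3\gamma\le T_i.$$

Apply the relay to both variables $\xi_i=\int(\tau_i-\tau_i^*)$. Subtracting $(\xi_1,0,\xi_2)$ from the difference between the actual and nominal velocities, Gronwall's inequality shows that this difference is $O(h)$. A sufficiently small $h$ proves the lemma. ∎

**Proof of Theorem 3.** Put $\varepsilon_n=2^{-n-1}\varepsilon$ for $n\ge1$. We fix all constants in advance.

- Choose $s_n$ as in Lemma 7 with $Bs_n(1+B/\gamma)\le\varepsilon_n$, and let $\sigma_n$ be the corresponding threshold.
- Set $R_1=\ell$. Let $H_n$ be given by Lemma 5 for $(\varepsilon_n,R_n)$, and set $R_{n+1}=R_n+BH_n+\varepsilon_n$.
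- Put $H_n'=H_n+\rho_0/\gamma$. Let $\sigma_n'$ be given by Lemma 6 for the duration $H_n'$ and the tolerance $\min\{\sigma_n,\varepsilon_n/H_n'\}$.

Cycle $n$ starts with $|u|+|v|\le\sigma_n'$, which is true for $n=1$. It has three parts.

1. Bring $r_{re}$ to zero at rate $\gamma$.
2. Perform the maneuver of Lemma 5.
3. Apply Lemma 7 for time $s_n$, with target accuracy $\sigma_{n+1}'$.

During parts 1 and 2, the reference surge force holds the ship as in Lemma 6.

The reference on each sampling interval is determined by the past of the two vessels. Since the controller has no preview, this recursion defines a single reference, and the corrections used in the recursion are the controller's response to it.

In cycle $n$, the ship travels at most $\varepsilon_n+Bs_n\le2\varepsilon_n$. Hence $|p|\le\varepsilon$ at all times.

In part 2, $|p_{re}|$ decreases by at most $\varepsilon_n$. During part 3 and the following part 1, the reference travels at most $Bs_n(1+B/\gamma)\le\varepsilon_n$. By induction,

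$$\ell-\varepsilon\le|p_{re}|\le R_n$$

at the start of the $n$th maneuver, so Lemma 5 always applies.

Each maneuver increases the heading by at least $\pi/2$ and lasts at least $\pi/(2\rho_0)$. The cycles therefore cover $[0,\infty)$. The heading can decrease only in parts 1 and 3, whose total duration is finite. Thus $\psi_{re}\to+\infty$. The last assertion of the theorem follows from that of Lemma 5. ∎

**Remark 1.** Larger correction bounds do not help a law whose stability is uniform over $\mathcal N$ and whose corrections satisfy $|w_i|\le U_i<T_i$ in a fixed neighborhood of $e=0$. To see this, switch the law off when the error first leaves that neighborhood, and apply Theorem 3 with small $\ell$. By uniform stability, the switch never occurs.

## VI. Examples

**Common drag laws.** Assume $U_i<T_i$ for $i=1,2$. By Corollary 1:

| Sway drag | $\mathcal N$ can be tracked exactly when |
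|---|---|
| $b\lvert v\rvert^{\alpha-1}v$, with $b>0$, $\alpha\ge1$ | $\alpha<2$ |
| $b_1v+b_2\lvert v\rvert v$, with $b_1\ge0$, $b_2>0$ | $b_1>0$ |

For purely quadratic drag, the second part of Theorem 3 applies. The condition $r_{re}\not\to0$ is then insufficient. So is every condition $\int_0^\infty\omega(|r_{re}|)\,dt=\infty$ with $\omega\ge0$ nondecreasing and positive away from zero. The class $\mathcal P$ remains trackable by Theorem 2.

**The saturated law of [1].** Let $D(v)=bv$. Under the law in Theorem 1 of [1] (arXiv version), headings and yaw rates that agree initially continue to agree. While its saturations are inactive, its surge correction in our units is

$$w_1=-\Big(\frac bc-a\Big)e_u-\frac bc\lambda W_1,\qquad W_1+iW_2=e^{-i\psi}P+\frac{ce_u+ie_v}b,$$

with a gain $\lambda>0$. Equations (3) give

$$\dot W_1=r_{re}W_2-\lambda W_1,\qquad\dot W_2=-r_{re}W_1.$$

Let the reference turn on the spot with $r_{re}=\mu/(1+t)$, where $\mu>0$ is small and $\mu^2<\lambda$. Its heading $\mu\log(1+t)$ diverges. Start with $e_u=e_v=W_1=0$ and $W_2=\ell$.

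We have $W_1^2+W_2^2\le\ell^2$, and the damped velocity error equations give $(e_u,e_v)=O(\ell)$. For small $\ell$, the saturations therefore stay inactive. The first equation gives $\|W_1\|_{L^2}\le\ell\mu/\lambda$. The second then gives

$$W_2(t)\ge\ell(1-\mu^2/\lambda)>0\qquad\text{for all }t.$$

So this law does not track $\mathcal N$. The gap is in Lemma 6 of [1], where the term $\sigma(MW_1)$ is estimated by the integrable quantity $W_1\sigma(MW_1)$. Related loss of convergence without persistent excitation is studied for gradient algorithms in [14]. Theorem 1 above shows that the tracking property claimed in [1] is attainable with a different controller.

## VII. Conclusion

Under Assumption 1, and for corrections smaller than the reference input bounds, a non-convergent reference heading suffices for tracking without preview exactly when the sideways coasting distance is finite. Quadratic drag is the first power law for which it fails.

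The positive results are existence theorems for an exactly known model. Their controller uses countably many internal variables, and no robustness to disturbances is claimed. The negative result constrains the corrections, and does not cover controllers limited only in their total inputs. It remains open whether a finite-dimensional continuous feedback can replace the controller of Theorem 1, and how fast the gaps between turns may grow under quadratic drag.
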